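# Expensive Oracles First: The First-Order Optimal Cost of Multi-Fidelity Causal Discovery with Noisy Yes/No Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-fidelity active causal discovery, a learner identifies a causal graph $G$ by experimenting on the real system and on cheaper simulators, whose parameters form a Markov cascade $\phi_1\to\cdots\to\phi_M$. We study the optimal expected cost of this task when each experiment gives a noisy answer to a yes/no question. Let $c_1\le\dots\le c_M$ be the costs of the oracles per unit of capacity. Up to explicit error terms, the optimal cost is
$$V=\sum_{m=1}^M c_m\, I(G;\phi_m\mid\phi_{m-1})$$
in two settings. The first allows any cascade and arbitrary questions. The second allows only pooled interventions with one measured variable, assumes independent edges of probability at most $1/2$ given a hidden order, and asks for small structural Hamming distance. Both of our policies start at the most expensive oracle and move to cheaper ones. On sparse random graphs, a simulator can save nothing to first order when it is used first, yet divide the cost by the whole price ratio when it is used last. The usual rule of maximizing information gain per cost can lose almost that whole ratio. When arbitrary questions are allowed, a modified rule costs $O(M^2)V$ plus a verification term.

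## 1 Introduction

Active causal discovery uses interventions to learn causal relations that observational data leave undetermined. Because interventions are costly, Bayesian methods choose them by their expected information gain [2, 3]. Zhang, Li, Chen and Xie [1] extended this approach to several oracles, such as a clinical trial together with patient simulators of varying quality. They link the oracles by a Markov cascade and select the experiment with the most information about the real system per unit cost.

Their task is to find a good trade-off between cost and benefit, and their analysis leaves open what the best trade-off is. Their guarantee concerns a single batch and assumes that outcomes are nearly independent given the real system. They propose optimizing the whole sequence of experiments as future work. General guarantees for sequential design [8, 9] lose factors at least logarithmic in the number of hypotheses. For graphs, such factors can exceed everything that a simulator could save.

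The difficulty is that a simulator mixes information about the truth with its own errors. If it contains every true edge and nine times as many false ones, most of the effort spent on learning it is wasted. It is natural to expect this waste to be part of the optimal cost.

We show that the waste can be avoided by reversing the usual order of fidelities. Real experiments first narrow the search until the simulator supports only the correct candidate. The simulator then completes the identification at its own price. Each piece of information about the true graph is thus bought from the cheapest oracle that has it.

Our contributions are as follows.

1. We prove that $V$, minus a Fano term, bounds the cost of every policy whose experiments have finite capacity (Theorem 1).
2. We match this bound, up to explicit error terms, for every cascade when arbitrary noisy yes/no questions are allowed (Theorem 2).
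3. For cascades with independent edges, we match it with an efficient policy that uses only pooled interventions and recovers the graph up to small structural Hamming distance (Theorem 3).
4. We give instances in which using the simulators first, or following the acquisition function of [1], loses essentially the whole price ratio (Theorems 4 and 5). For arbitrary questions, we repair the acquisition function (Theorem 6).

## 2 Preliminaries

Information is measured in nats, and $O(\cdot)$ hides only absolute constants unless we say otherwise.

### 2.1 Cascade of Causal Models

There are $M$ oracles. Oracle $m$ is a structural causal model on $X_1,\dots,X_d$ with parameter $\phi_m$, which includes its graph $G_m$. Oracle $M$ is the real system, and the others are *simulators*. The target is $G=G_M$, which lies in a finite set $\mathcal G$.

The prior is a *cascade*, meaning that $\phi_0\to\phi_1\to\cdots\to\phi_M$ is a Markov chain. The auxiliary variable $\phi_0$ is constant, except in Definition 1. The prior of [1] is a cascade. We write $\Phi=(\phi_0,\dots,\phi_M)$ and
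$$H_m=H(G\mid\phi_m)=H(G\mid\phi_0,\dots,\phi_m),$$
so that $H_0\ge\dots\ge H_M=0$.

**Definition 1** (Edgewise cascade). Let $\prec$ be a random total order of the nodes, with any distribution. For each pair $i\ne j$, let $(\xi_{1,ij},\dots,\xi_{M,ij})$ be a binary Markov chain with
$$q_{m,ij}=P(\xi_{m,ij}=1)\le 1/2.$$
The chains are independent of each other and of $\prec$. The graph $G_m$ contains $i\to j$ if and only if $i\prec j$ and $\xi_{m,ij}=1$. We set $\phi_0={\prec}$ and $\phi_m=(\prec,G_m)$. The learner does not observe $\prec$.

Each pair may have its own transition probabilities, and simulators may both add and omit edges.

### 2.2 Experiments and Prices

An experiment $e$ at oracle $m$ costs $\lambda_m>0$ and returns a fresh sample $x\sim p(\cdot\mid e,\phi_m)$. The *capacity* $C_m\in(0,\infty)$ is an upper bound on $I(\phi_m;x)$, valid for all permitted experiments and all distributions of $\phi_m$. The *price* of the oracle is $c_m=\lambda_m/C_m$.

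A *binary experiment* passes a bit $a(\phi_m)$ through a known channel $W_m$ with an arbitrary output space. In this case $C_m\le\ln2$ is the Shannon capacity of $W_m$. We consider two classes.

- **Unrestricted experiments.** The function $a$ may be any measurable function.
- **Pooled interventions.** The learner picks a node $j$ and a set $A\not\ni j$. It sets the variables in $A$ to 1, sets the remaining variables other than $X_j$ to 0, and measures $X_j$. The bit is whether $A$ contains a parent of $j$ in $G_m$.

For example, pooled interventions take exactly this form in the additive noise model $X_j=\max_{i\in pa(j)}X_i+\mathcal N(0,\sigma_m^2)$, where $\max\emptyset=0$.

### 2.3 Multi-Fidelity Active Causal Discovery

A policy chooses experiments adaptively, possibly at random, then stops and outputs a graph $\hat G$. We minimize its expected total cost, subject to a bound on either $P(\hat G\ne G)$ or the expected structural Hamming distance (SHD). The SHD is the number of wrong entries in the adjacency matrix.

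We assume $c_1\le\dots\le c_M$, and put $c_0=0$ and $\Delta_m=c_m-c_{m-1}$. Define
$$V=\sum_{m=1}^M c_m\,(H_{m-1}-H_m)=\sum_{m=1}^M\Delta_mH_{m-1}.\tag{1}$$
Here $H_{m-1}-H_m=I(G;\phi_m\mid\phi_{m-1})$.

Ordering the prices loses no generality in the cost law. If they are not ordered, enlarge each $C_m$ until the price is $\min_{l\ge m}c_l$. The lower bound below remains valid, and $V$ becomes the value of the shorter cascade with the overpriced oracles deleted.

## 3 The Cost Law

All proofs are in the appendix.

### 3.1 A Lower Bound for All Policies

**Theorem 1.** *For any cascade and any experiments with capacities $C_m$, every policy satisfies*
$$\mathbb E[\mathrm{cost}]\ \ge\ V-c_M\,H(G\mid\hat G).$$

This bound charges nothing for learning the errors of the simulators. The next two subsections show that it is nevertheless attainable.

### 3.2 A Relay Policy for Arbitrary Cascades

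We handle noise with two standard subroutines.

**Lemma 1.** *Consider binary experiments at oracle $m$. Let $0<\eta\le1/3$ and $r=\ln(1/\eta)$.*

*(a) (Test) The bit of a fixed experiment can be found with error probability at most $\eta$, at cost at most $c_m(2r+1)$.*

*(b) (Read) Suppose there is an index $J\in[K]$ such that, for each $B\subseteq[K]$, the learner can run an experiment with bit $\mathbf 1\{J\in B\}$. Then $J$ can be found with error probability at most $\eta$, at expected cost at most*
$$c_m\big(\gamma+\ln(\gamma+1)+4\big),\qquad \gamma=\ln(K/\eta).$$
*This is $c_m(\ln K+O(r))$ when $\ln K\le\eta^{-2}$.*

The policy collects random hash values of $G$, initially from the real oracle. Once these values and a simulator's parameter together single out $G$, that simulator can supply the later values.

**Algorithm 1 (Relay).** The parameters are $\eta$, $K$ and $T$. Draw independent uniformly random functions $h_1,\dots,h_T:\mathcal G\to[K]$. After values $z_1,\dots,z_t$ have been read, define for $0\le m<M$
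$$\mathcal L_m(t)=\{g:\ P(G=g\mid\phi_m)\ge K^{-t}/\eta,\ \ h_s(g)=z_s\text{ for all }s\le t\}.$$
Let $g_m$ be the first element of this list, or a fixed graph if it is empty. Let $g_M=G$. For $t=0,1,\dots,T$:

1. If $\mathcal L_0(t)\neq\emptyset$ or $t=T$, output $g_0$ and stop. This step needs no experiment.
2. For $m=1,\dots,M-1$ in turn, Test whether $\mathcal L_m(t)\ne\emptyset$, stopping at the first positive answer. Let $m_t$ be that oracle, or $M$ if there is none.
3. Read $z_{t+1}=h_{t+1}(g_{m_t})$ from oracle $m_t$.

**Theorem 2.** *Consider any cascade with constant $\phi_0$, and unrestricted binary experiments. Let $L=\max\{1,\ln|\mathcal G|\}$, $0<\delta\le1/L$ and $r=\ln(11ML^2/\delta)$. The optimal expected cost subject to $P(\hat G\ne G)\le\delta$ satisfies*
$$V-2c_M\ \le\ \mathrm{OPT}\ \le\ V+O\Big(\sqrt{Mr\,c_MV}+Mr\,c_M\Big).$$

For graphs on $d$ nodes, $r=O(\ln(Md/\delta))$. Hence $\mathrm{OPT}=(1+o(1))V$ whenever $V/c_M$ grows faster than $M\ln(Md/\delta)$. The parameters may be continuous and the edges arbitrarily dependent.

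### 3.3 Attaining the Law with Pooled Interventions

The questions in Algorithm 1 need not correspond to physical experiments. Our main theorem shows that pooled interventions suffice for edgewise cascades.

**Theorem 3.** *Consider an edgewise cascade on $d\ge3$ nodes, with pooled interventions. Let $0<\delta\le1/\ln d$, and put*
$$\nu=d+\sum_{i\ne j}q_{M,ij},\qquad R=\ln(3M/\delta).$$
*The optimal expected cost subject to $\mathbb E[\mathrm{SHD}]\le\delta\nu$ satisfies*
$$V-2c_M\nu\ \le\ \mathrm{OPT}\ \le\ V+O\big(c_M\,\nu\,R(R+M)\big).$$
*The upper bound is attained by Algorithm 2. It uses neither the order nor the transition probabilities. Given the likelihoods and optimal input distributions of the channels, it selects each experiment in time polynomial in $d$, $M$ and $1/\delta$.*

For a uniform order, $\nu$ is the number of nodes plus twice the expected number of edges. For fixed $M$ and $\delta=1/\ln d$, the error term is of order $c_M\nu(\ln\ln d)^2$. By comparison, $V$ is of order $\nu\ln d$ in the sparse example of Section 5.

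**Algorithm 2 (Pooled relay).** Let $\eta$ be the largest power of $1/2$ not exceeding $(\delta/(\kappa M))^4$, where $\kappa$ is a large absolute constant. Run the following steps for each node $j$. We omit $j$ from subscripts.

1. **Isolate.** Discard the candidate parents $i$ with $q_{M,i}<\eta/d$. Each candidate with $q_{M,i}>\eta/2$ forms its own *cell*. Pack the rest into cells whose total $q_M$-mass lies in $(\eta/2,\eta]$, with at most one lighter cell. Put the cells at the leaves of as few binary trees of depth $\log_2(1/\eta)$ as possible. On the real oracle, Test each root by pooling all candidates below it, and Test the children of every positive node. Apply Steps 2 and 3 to each positive leaf.

2. **Classify.** The *class* of candidate $i$ is the vector $(b_1,\dots,b_M)$, where
$$b_M=\lfloor\log_2(1/q_{M,i})\rfloor,\qquad b_m=\min\{b_M,\lfloor\log_2(1/q_{m,i})\rfloor\}.$$
Read from the real oracle which of the classes present in the cell contains the parent. Let $A$ be the members of that class in the cell. Number them from 0, and label each by its $b_M$-bit binary expansion, least significant bit first.

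3. **Relay.** Mark oracle $M$. Cut the labels at the positions $t_m=b_M-b_m$, giving at most $M$ segments, and process these in order. At the segment starting at position $t$, Test the pool $A$ on each simulator $m$ with $t_m=t$, and mark the positive ones. Read the segment from the lowest marked oracle, and delete from $A$ the members that disagree with it. At the end, output the remaining member of $A$, if any, as a parent of $j$.

In each Read, the experiment for a set $B$ pools the current candidates whose class or segment lies in $B$. Let $\Lambda=\gamma+\ln(\gamma+1)+4$ with $\gamma=\ln(d/\eta^2)$. If a Read at oracle $m$ is about to exceed cost $c_m\Lambda/\sqrt\eta$, the cell is abandoned.

*Remark.* If the real oracle is noise-free, the same upper bound holds with zero error. Check each reported edge on the real oracle, and then find the missing parents by bisection. This adds $O(\nu+\delta\nu\ln d)=O(\nu)$ real experiments in expectation.

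### 3.4 What Goes Wrong When Starting Cheap

Call a policy *cheap-first* if it never queries a simulator after querying the real oracle. It may otherwise be fully adaptive. Any single batch of experiments can be run in this order.

**Theorem 4.** *Consider an edgewise cascade with $M\ge2$ and $q_{M-1,ij}\ge(c_M/c_1)\,q_{M,ij}$ for all pairs. For any experiments with capacities $C_m$, every cheap-first policy satisfies*
$$\mathbb E[\mathrm{cost}]\ge c_M\big(H_0-H(G\mid\hat G)\big).$$

By Theorem 3 with one oracle, this is essentially the cost of having no simulators.

The sequential rule of [1] is allowed to interleave the oracles. Given data $D$, it maximizes
$$I(x;\phi_M\mid e,D)/\lambda_m.\tag{2}$$
It can suffer a comparable loss.

**Theorem 5.** *Let $a\ge2$ and $b\ge1$ be integers, and let $k=2^a$. There is a cascade of two noise-free oracles with $\lambda_2=(k+1)\lambda_1$ for which the following hold.*

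*(a) Pooled interventions identify $G$ with certainty at cost $V=a\lambda_2+b\lambda_1$.*

*(b) Rule (2) spends at least $kb\lambda_1$ before any graph has posterior probability above $1/k$. This holds for pooled or unrestricted binary experiments, under any tie-breaking.*

As $b\to\infty$, the ratio of these costs tends to $\lambda_2/\lambda_1-1$.

### 3.5 A Repaired Acquisition Function

Rule (2) gives the same credit for all information about the truth, even information that a cheaper oracle could supply later. Formula (1) suggests the following score for an experiment at oracle $m$:
$$f(e)=\frac1{\lambda_m}\sum_{l=1}^m\Delta_l\,I(x;G\mid\phi_{l-1},e,D).\tag{3}$$

**Theorem 6.** *Consider any cascade with constant $\phi_0$, unrestricted binary experiments, and $0<\delta<1$. Repeat the following, updating the posterior after every outcome.*

- *If no graph has posterior probability above $1/2$, run an experiment whose score (3) is at least half the supremum.*
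- *Otherwise, Test on the real oracle whether that graph is $G$, with $\eta=\delta/4$. Output it if the answer is positive.*

*This policy errs with probability at most $\delta$, and its expected cost is at most*
$$64M^2V+4c_M\big(2\ln(4/\delta)+1\big).$$

The factor $64M^2$ does not depend on the prices, the noise, the prior or the number of variables.

## 4 Related Works

**Active causal discovery.** The task, the cascade and rule (2) are due to Zhang et al. [1], who build on single-fidelity Bayesian design [2, 3]. They note that multi-fidelity information gain is not submodular, and they constrain the model to limit this effect. Our policies exploit the effect, since real experiments make simulator experiments more informative. Choo et al. [4] study discovery with an advice graph that is given for free. Here the advice must be bought.

**Multi-fidelity and sequential design.** Multi-fidelity bandit methods typically assume bounded bias and move from low to high fidelity [5]. Poiani et al. [6] find the optimal cost of best-arm identification in that model as the error probability vanishes. Golovin et al. [7] show that information gain about a target can fail when tests are correlated. The guarantees in [8, 9] cover general families of tests, but lose factors that depend on the noise and the number of hypotheses. We obtain leading constant one for two specific families.

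**Source coding and group testing.** Ahlswede and Körner [10] solved source coding with one helper and no feedback. The closest earlier work is that of Bakshi and Effros [11], who show that feedback enlarges rate regions in network source coding. We regard the noiseless two-oracle case of Theorem 2 for long i.i.d. sources, and the idea of handing transmission to a helper that can decode, as theirs. Hashing until a receiver can decode comes from interactive Slepian–Wolf coding [12, 13], and Read is a stop-feedback code [14]. Theorem 2 combines these ideas for a single draw from any cascade with any number of noisy oracles.

Those protocols need encoders that compute arbitrary functions. Theorem 3 attains the same cost with pooled interventions alone. With one oracle, its setting is group testing with prior probabilities [15, 16]. The proof of Theorem 4 uses a standard comparison with an erasure channel, and the instance in Theorem 5 adapts the Index problem from communication complexity.

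## 5 Case Study: Erdős–Rényi Graphs

Take a uniform order and the same chain for all pairs, with edge probabilities $q_m>0$. Let $\mu=\binom d2q_M$ be the expected number of true edges. Let $\rho_m=P(\xi_m=1\mid\xi_M=1)$ be the recall of simulator $m$.

The outcome $\xi_M=0$ contributes at most $q_M$ to $H(\xi_M\mid\xi_m)$, because $(1-p)\ln\frac1{1-p}\le p$. The outcome $\xi_M=1$ contributes
$$q_M\Big[\rho_m\ln\frac{q_m}{\rho_mq_M}+(1-\rho_m)\ln\frac{1-q_m}{(1-\rho_m)q_M}\Big].$$
Substituting into (1) gives
$$V=\mu\Big[c_M\ln\frac1{q_M}-\sum_{m<M}(c_{m+1}-c_m)\,\rho_m\ln\frac1{q_m}\Big]+O(c_M\mu).$$
Per true edge, a simulator therefore saves the product of its price gap, its recall and $\ln(1/q_m)$.

Now let $M=2$ and $\delta=1/\ln d$, and fix the prices and the average degree. Suppose the simulator contains every true edge and is $c_2/c_1$ times as dense as the truth. Theorems 3 and 4 give the following optimal costs with pooled interventions as $d\to\infty$.

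| Policies allowed | Optimal cost |
|---|---|
| Real oracle only | $(1+o(1))\,c_2\,\mu\ln d$ |
| Cheap-first | $(1+o(1))\,c_2\,\mu\ln d$ |
| All policies | $(1+o(1))\,c_1\,\mu\ln d$ |

## 6 Conclusion

For the two classes of experiments studied here, the first-order optimal cost of multi-fidelity causal discovery is a price-weighted sum of conditional informations. It is attained by descending through the fidelities, and using the simulators first can forfeit the whole saving.

The results have limits. Pooled interventions control all variables but one and measure the remaining one. For the experiments of [1], which intervene on one node and measure all nodes, we prove only lower bounds, and only when the capacities are finite. Theorems 2 and 6 assume a known prior and make no claim about running time. It remains open whether the score (3) has a guarantee when only pooled interventions are allowed.

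# Appendix

## A Proof of Theorem 1

We may assume that the expected cost is finite. Let $N_l$ be the number of experiments at oracle $l$. Let $D_t$ consist of the policy's random seed and its first $t$ outcomes, padded with null outcomes after it stops.

Fix $m$ and put $Z=(\phi_0,\dots,\phi_{m-1})$. Given $(Z,D_t)$, the next experiment is determined. If it is at oracle $l$, its outcome depends on $\Phi$ only through $\phi_l$. It therefore carries at most $C_l$ nats about $\Phi$, and none if $l<m$. By the chain rule,
$$H_{m-1}-H(G\mid\hat G)\le I(G;D_\infty\mid Z)\le\sum_{l\ge m}C_l\,\mathbb EN_l .$$
Multiply by $\Delta_m\ge0$ and sum over $m$. The left side becomes $V-c_MH(G\mid\hat G)$. The right side becomes $\sum_lc_lC_l\,\mathbb EN_l=\mathbb E[\mathrm{cost}]$. ∎

## B Proof of Lemma 1

Let $w_0,w_1$ be the output densities of $W_m$ with respect to a common measure. Put
$$\chi=\int\frac{(w_1-w_0)^2}{w_1+w_0},\qquad\beta=\int\sqrt{w_0w_1}.$$
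The capacity is at most $\max_a\mathrm{KL}(w_a\,\|\,(w_0+w_1)/2)$. Bounding KL by the chi-squared divergence and using $(\sqrt{w_0}+\sqrt{w_1})^2\le2(w_0+w_1)$ gives
$$C_m\le\chi/2\le2(1-\beta).\tag{4}$$

**Test.** Repeat the experiment $n=\lceil2r/C_m\rceil$ times and choose the bit of larger likelihood. For either true bit, the error probability is at most $\beta^n\le e^{-nC_m/2}\le\eta$. The cost is $nc_mC_m\le c_m(2r+1)$.

**Read.** Let $\pi$ mix a capacity-achieving input distribution with the uniform one, giving the latter weight $1/(\gamma+1)$. By concavity, its mutual information $I_\pi$ is at least $C_m\gamma/(\gamma+1)$. Let $\bar w=\pi_0w_0+\pi_1w_1$.

At step $t$, draw $a_t(i)\sim\pi$ independently for all $i\in[K]$. Run the experiment for $B=\{i:a_t(i)=1\}$, and add $\ln(w_{a_t(i)}(x_t)/\bar w(x_t))$ to the score of each $i$. Scores start at zero. Stop when some score reaches $\gamma$, and output such an index.

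For $i\ne J$, the symbol $a_t(i)$ is independent of $x_t$. The exponentiated score is thus a nonnegative martingale of mean one. By Ville's inequality, the score ever reaches $\gamma$ with probability at most $\eta/K$. A union bound gives error probability at most $\eta$.

The score of $J$ has i.i.d. increments with mean $I_\pi$, each at most $\ln(1/\min_a\pi_a)\le\ln(2\gamma+2)$. Wald's identity, applied to truncations of the stopping time, bounds the expected number of steps by $(\gamma+\ln(2\gamma+2))/I_\pi$. Since $\gamma\ge1$, the expected cost is at most
$$c_m(1+1/\gamma)\big(\gamma+\ln(2\gamma+2)\big)\le c_m\big(\gamma+\ln(\gamma+1)+4\big).\qquad∎$$

Both subroutines use fresh randomness, so their guarantees hold conditionally on $\Phi$ and on the past.

## C Proof of Theorem 2

Fano's inequality gives $H(G\mid\hat G)\le\ln2+\delta L\le2$. The lower bound now follows from Theorem 1.

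For the upper bound, run Algorithm 1 with
$$\eta=e^{-r},\quad K=\Big\lceil\exp\big(Mr+\sqrt{MrV/c_M}\big)\Big\rceil,\quad b=\ln K,\quad T=\lceil(L+2r)/b\rceil .$$
Then $T\le L+3$. Since $V\le c_ML$, we also have $b\le\eta^{-2}$.

The index in each Read is a function of the queried oracle's parameter and the history, so Lemma 1(b) always applies. A stage that reads from oracle $m$ tests only oracles numbered at most $m$. Its expected cost is at most $c_m(b+O(Mr))$, which is $O(c_Mb)$.

**Error probability.** Consider three events.

- (i) The realized graph has prior probability below $\eta e^{-L}$. This has probability at most $\eta$.
- (ii) For some $0\le m<M$ and $t\le T$, a graph $g\ne G$ has $P(G=g\mid\phi_m)\ge K^{-t}/\eta$ and agrees with $G$ on $h_1,\dots,h_t$. At most $\eta K^t$ graphs meet the threshold, and each agrees with probability $K^{-t}$. This event has probability at most $M(T+1)\eta$.
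- (iii) Some subroutine errs. This has probability at most $MT\eta$.

The total is at most $10ML\eta\le\delta/L$. Outside these events every list is a subset of $\{G\}$, and $G$ enters $\mathcal L_0$ by time $T$. The output is then correct.

**Cost.** Condition on $\Phi$ and the hash functions. Let $s_m=-\ln P(G=g\mid\phi_m)$, evaluated at $g=G$. Then $\mathbb Es_m=H_m$.

Outside (ii), the policy follows a deterministic sequence of calls until a subroutine errs. In this sequence, $\mathcal L_m(t)$ is nonempty exactly when $bt\ge s_m+r$. So stage $t$ is performed with $m_t\ge m$ only if $bt<s_{m-1}+r$. Therefore
$$\sum_tc_{m_t}=\sum_m\Delta_m\,\#\{t:m_t\ge m\}\le\sum_m\Delta_m\frac{s_{m-1}+r+b}{b}.$$
The expected cost of these calls is at most
$$\big(1+O(Mr/b)\big)\big(V+c_M(r+b)\big).$$
All other calls are made on event (ii) or after a subroutine has erred. They add at most $(\delta/L)\,T\cdot O(c_Mb)=O(c_Mb)$ in expectation. The total is $V+O(MrV/b+c_Mb)$, and our choice of $b$ gives the claim. ∎

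## D Proof of Theorem 3

### D.1 Lower Bound

Let $N=d(d-1)$ and $S=\mathbb E[\mathrm{SHD}]\le\delta\nu\le N$. Let $h$ be the binary entropy function. Subadditivity and concavity give
$$H(G\mid\hat G)\le Nh(S/N)\le S\ln\frac{eN}{S}\le\delta\nu\ln\frac{ed}{\delta}\le2\nu .$$
The last two steps use $\nu\ge d$ and $\delta\le1/\ln d$. Now apply Theorem 1.

### D.2 Isolation

For the upper bound, fix a node $j$. Put $\nu_j=1+\sum_iq_{M,i}$, so that $\sum_j\nu_j=\nu$. Put $r=\ln(1/\eta)=O(R)$. We will use
$$M\ln d\le\eta^{-1/4},\qquad r=O(\eta^{-1/4}).\tag{5}$$
Constants in bounds expressed through $r$ and $\eta$ do not depend on $\kappa$.

The expected number of discarded true parents is at most $\eta$. There are at most $1+2(\nu_j-1)/\eta$ cells, and hence at most $2\nu_j$ trees.

Call a tree node *occupied* if its pool contains a true parent. The expected number of occupied nodes is $O(r\nu_j)$. An unoccupied node that is a root, or a child of an occupied node, generates at most $\sum_{t\ge0}(2\eta)^t\le2$ Tests in its subtree in expectation. So Step 1 makes $O(r\nu_j)$ Tests in expectation, at expected cost $O(c_Mr^2\nu_j)$.

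It selects $O(\eta r\nu_j)$ unoccupied cells in expectation. It misses a given occupied cell with probability $O(\eta r)$.

### D.3 Interference from Other Parents

Let $A$ be the members of one class in one cell. Each has $q_{M,i}>2^{-b_M-1}$. If $|A|\ge2$, the cell has mass at most $\eta$, so $|A|\le2\eta\,2^{b_M}$. In particular, $b_M$ bits suffice for the labels.

For $i\in A$, let $A_m(i)$ be the members of $A$ that share its first $t_m$ label bits. This is a residue class modulo $2^{t_m}$, so it has at most
$$(|A|-1)/2^{t_m}\le2\eta\,2^{b_m}$$
members other than $i$. Each of them has edge probability at most $2^{-b_m}$ in oracle $m$.

Call a true parent $i$ *crowded* if its cell contains another true parent, or if for some $m<M$ the set $A_m(i)\setminus\{i\}$ contains a parent of $j$ in $G_m$. These sets are deterministic, and distinct pairs are independent given $\prec$. By a union bound, a true parent is crowded with conditional probability at most $2M\eta$.

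Suppose a selected cell contains a true parent $i$ that is not crowded. Until a subroutine returns a wrong answer, the following hold.

- The current set contains $i$, and equals $A_m(i)$ at position $t_m$.
- Simulator $m$ is marked at position $t_m$ if and only if $\xi_{m,i}=1$.
- In every marked oracle, $i$ is the only parent of $j$ in the current set.

The third property gives the hypothesis of Lemma 1(b) for each Read in Step 3. It also holds in Step 2, since $i$ is the only true parent in the cell.

The cell makes at most $2M$ calls, so one of them returns a wrong answer with probability at most $2M\eta$. Every Read has $K\le d/\eta$, so its expected cost at oracle $m$ is at most $c_m\Lambda$. By Markov's inequality, the cell is abandoned before any wrong answer with probability at most $(M+1)\sqrt\eta$. If neither happens, it outputs $i$.

### D.4 Errors and Their Cost

Call a selected cell *spoiled* if it is unoccupied, contains a crowded true parent, or receives a wrong answer. By D.2, D.3 and (5), the expected number of spoiled cells is
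$$O\big((r+M)\eta\,\nu_j\big)=O(\eta^{3/4}\nu_j).$$
Since $\Lambda=O(\ln d+r)$, the abandonment rule and (5) bound the cost of any cell by
$$O(c_MM\Lambda/\sqrt\eta)=O(c_M\,r\,\eta^{-3/4}).$$
Spoiled cells therefore cost $O(c_Mr\nu_j)$ in expectation.

Only spoiled cells output false edges, and each outputs at most one. A true parent is missed only if it is discarded or crowded, or if its cell is missed, spoiled or abandoned. The expected number of errors at node $j$ is thus
$$O(M\sqrt\eta+\eta^{3/4})\,\nu_j=O(\eta^{1/4})\,\nu_j.$$
This is at most $\delta\nu_j$ when $\kappa$ is large enough. Summing over $j$ gives $\mathbb E[\mathrm{SHD}]\le\delta\nu$.

### D.5 The Main Cost

Condition on the graphs, and take a true parent $i$ that is not crowded. Up to the first wrong answer, its cell follows a deterministic sequence of calls. We add the bounds of Lemma 1 along this sequence. Abandonment can only reduce the cost.

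There are at most $(\log_2(d/\eta))^M$ classes, so Step 2 costs $O(c_MMr)$. The Tests in Step 3 and the additive terms of its Reads also cost $O(c_MMr)$. Let $n_m$ be the number of label bits read from oracles numbered at least $m$. The remaining cost is $\sum_m\Delta_mn_m\ln2$.

Define $s_{0,i}=\ln(1/q_{M,i})$, and $s_{l,i}=-\ln P(\xi_{M,i}=1\mid\xi_{l,i})$ for $l\ge1$. We claim that
$$n_m\ln2\le s_{m-1,i}+\ln2.\tag{6}$$
We always have $n_m\ln 2\le b_M\ln2\le\ln(1/q_{M,i})$, which settles $m=1$. For $m\ge2$ there are two cases.

- If $\xi_{m-1,i}=0$, then $e^{-s_{m-1,i}}\le q_{M,i}/(1-q_{m-1,i})\le2q_{M,i}$. This gives (6).
- If $\xi_{m-1,i}=1$, oracle $m-1$ is marked from position $t_{m-1}$ onward. Hence
$$n_m\ln2\le(b_M-b_{m-1})\ln2\le\max\{0,\ln(q_{m-1,i}/q_{M,i})\}+\ln2.$$
Since $e^{-s_{m-1,i}}\le\min\{1,q_{M,i}/q_{m-1,i}\}$, this again gives (6).

Now restore the subscript $j$. Pairs are independent given $\prec$. Keeping only the outcome $\xi_{M,ij}=1$ in each conditional entropy, we get
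$$H_l=\sum_{i\ne j}P(i\prec j)\,H(\xi_{M,ij}\mid\xi_{l,ij})\ \ge\ \mathbb E\sum_{(i\to j)\in G}s_{l,ij},$$
where the conditioning is omitted for $l=0$.

Summing (6) over the true edges with weights $\Delta_m$ therefore bounds the main cost by $V+c_M\nu\ln2$. All other costs total $O(c_M\nu(r^2+Mr))$, which proves the upper bound. Each Read maintains at most $d/\eta$ scores, which gives the running time. ∎

## E Proofs of Theorems 4 and 5

### E.1 Theorem 4

Condition on $\prec$ throughout, and put $\theta=c_1/c_M$. Enumerate the pairs with $i\prec j$, and let $Z=(Z_1,Z_2,\dots)$ be their edge indicators in $G_{M-1}$. These are independent. For either value of $Z_p$, pair $p$ is a true edge with conditional probability at most $\theta$, because
$$\theta\min\{q_{M-1,p},\,1-q_{M-1,p}\}=\theta\, q_{M-1,p}\ge q_{M,p}.$$

Let $D'$ be the history at the end of the simulator phase. By the Markov property, $G$ is independent of $D'$ given $Z$. We can therefore generate $G$ as follows. Draw a set $U$ that contains each pair with probability $\theta$, independently of everything else. Include each $p\in U$ in $G$ with probability $P(p\in G\mid Z_p)/\theta$, and include no other pair. Then
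$$I(G;D')\le I(Z_U;D'\mid U)\le\mathbb E\sum_{p\in U}I(Z_p;D'\mid Z_{<p})=\theta\,I(Z;D').$$
The second inequality uses the chain rule and independence. For $F\subseteq\{1,\dots,p-1\}$, the quantity $I(Z_p;D'\mid Z_F)=I(Z_p;D',Z_F)$ increases with $F$.

As in Appendix A, $I(Z;D')\le\sum_{l<M}C_l\mathbb EN_l$, and the real phase adds at most $C_M\mathbb EN_M$ nats about $G$. Averaging over $\prec$ gives
$$H_0-H(G\mid\hat G)\le\theta\sum_{l<M}C_l\,\mathbb EN_l+C_M\,\mathbb EN_M.$$
Multiply by $c_M$ and use $c_M\theta C_l=c_1C_l\le\lambda_l$. ∎

### E.2 Theorem 5

Take one outcome node and $k$ blocks of $2^b$ candidate parents each. In the simulator, the outcome has one parent $Z_s$ in each block $s$, chosen uniformly and independently. In the real system, its only parent is $Z_S$, where $S$ is uniform on $[k]$ and independent of $Z$. There are no other edges or unknown parameters. Thus $\phi_2=G$, $H_0=(a+b)\ln2$ and $H_1=a\ln2$.

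**(a)** Bisecting the set of blocks on the real oracle finds $S$ in $a$ experiments. Bisecting block $S$ on the simulator then finds $Z_S$ in $b$ experiments.

**(b)** We prove the following invariant for the first $kb$ steps. Only the simulator has been queried, and under the posterior the $Z_s$ are independent and uniform on sets whose sizes are powers of two.

Suppose the invariant holds and some set is not a singleton. The index $S$ is still uniform and independent of $Z$. For a simulator experiment with outcome $x$, independence gives
$$I(x;G)=\frac1k\sum_sI(x;Z_s)\le\frac{H(x)}k\le\frac{\ln2}k.$$
Halving one set attains equality and is a pooled intervention. Its score $\ln2/(k\lambda_1)$ exceeds $\ln2/\lambda_2$, which bounds the score of every real experiment. So the rule chooses a simulator experiment that attains equality.

Equality requires $x$ to be balanced and the $Z_s$ to be independent given $x$. Both level sets of $x$ are then product sets. Suppose one of them restricted two coordinates. Starting from a point inside it, we could leave it by changing only the first coordinate, or only the second. The other level set would contain both changed points and, being a product, also the original point. This is a contradiction.

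So $x$ halves exactly one set, and the invariant is preserved. It takes $kb$ such steps to reduce all the sets to singletons. Throughout these steps $S$ stays uniform, so no graph has posterior probability above $1/k$. ∎

## F Proof of Theorem 6

**A good experiment exists.** Fix a history $D$ under which no graph has probability above $1/2$, and work under the posterior. We show that some experiment has score at least $1/(32M^2)$.

The likelihood of $D$ is a product of factors, each depending on a single $\phi_m$. The posterior is therefore still a Markov chain.

Let $h:\mathcal G\to\{-1,1\}$ be a uniformly random function. For fixed $h$, put $u_l=\mathbb E[h(G)\mid\phi_l]$. Averaging over $h$ as well, define
$$\alpha_l=\mathbb Eu_l^2=\mathbb E\sum_gP(G=g\mid\phi_l)^2.$$
For $l\le m$, the Markov property gives $\mathbb E[u_m\mid\phi_l]=u_l$. Hence $\mathbb E(u_m-u_l)^2=\alpha_m-\alpha_l$, and $\alpha_l$ is nondecreasing in $l$. Since $\alpha_0\le1/2$ and $\alpha_M=1$, some $m$ satisfies
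$$\alpha_m-\alpha_{l-1}\ge\omega:=\frac1{2M}\qquad\text{for all }1\le l\le m.$$

Let $\tau$ be uniform on $[-1,1]$, and consider the experiment at oracle $m$ with bit $a=\mathbf 1\{u_m\ge\tau\}$. In the notation of Appendix B, put $\psi=(w_1-w_0)/(w_1+w_0)$. Then
$$|\psi|\le1,\qquad \mathbb E[\psi(x)^2\mid a]\le\chi,\qquad \mathbb E[\psi(x)\mid a]=\text{const}+\chi a.$$

Fix $l\le m$, $h$, $\tau$ and the value of $\phi_{l-1}$. Put
$$F=\frac\omega4\,\big(h(G)-u_{l-1}\big)\,\psi(x),$$
so that $|F|\le1$. Under the product of the conditional marginals of $G$ and $x$, the variable $F$ has mean zero and second moment at most $\omega^2\chi/16$. The Donsker–Varadhan inequality and the bound $e^F\le1+F+F^2$ show that the conditional mutual information of $G$ and $x$ is at least
$$\frac{\omega\chi}4\,\mathbb E\big[(u_m-u_{l-1})\,a\mid\phi_{l-1}\big]-\frac{\omega^2\chi}{16}.$$
Here we also used $\mathbb E[h(G)\mid\phi_m,\phi_{l-1}]=u_m$.

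The average of $a$ over $\tau$ is $(1+u_m)/2$. Averaging over $\tau$, $h$ and $\phi_{l-1}$, and using (4), we get
$$\mathbb E_{h,\tau}\,I(x;G\mid\phi_{l-1})\ge\frac{\omega\chi}8(\alpha_m-\alpha_{l-1})-\frac{\omega^2\chi}{16}\ge\frac{\omega^2\chi}{16}\ge\frac{C_m}{32M^2}.$$
Since $\sum_{l\le m}\Delta_lC_m=\lambda_m$, the average score is at least $1/(32M^2)$. Some choice of $(h,\tau)$ achieves this value. All scores are at most one, so their supremum is finite.

**Cost and error.** Let $V(D)\ge0$ be the quantity (1) computed under the posterior given $D$. An experiment $e$ at oracle $m$ decreases it in expectation by
$$\sum_{l=1}^M\Delta_l\,I(x;G\mid\phi_{l-1},e,D)\ \ge\ \lambda_mf(e)\ \ge\ 0.$$
Every experiment chosen by the score has $f(e)\ge1/(64M^2)$. By telescoping, these experiments cost at most $64M^2V$ in expectation.

Given the past, each Test ends the run with probability at least $(1-\eta)/2\ge1/4$. There are thus at most four Tests in expectation. Each costs at most $c_M(2\ln(4/\delta)+1)$ and accepts a wrong graph with probability at most $\delta/4$. Both claims follow. ∎
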